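# The mid-gap transition in random quantum master equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lindblad equation whose Hamiltonian and single jump operator are independent $N\times N$ GOE matrices. Can, Oganesyan, Orgad and Gopalakrishnan found numerically that isolated "mid-gap" decay rates split off from the continuum at a nonzero dissipation strength $\gamma$. We prove that such a transition occurs. For every sufficiently small fixed $\gamma>0$ there are no mid-gap states: as $N\to\infty$, any fixed number of the slowest nonzero decay rates converge in probability to the edge of the continuum. This edge is $\gamma/2-c\gamma^2+o(\gamma^2)$, with an explicit $c\approx0.92$. In this regime the limiting correlation functions of polynomial observables decay strictly faster than the gap. For sufficiently large $\gamma$ the slowest rates converge to distinct isolated eigenvalues. We do not locate the critical point or prove that it is unique.

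---

The late-time relaxation of an open quantum system can be governed by one isolated mode or by a continuum of modes. Can, Oganesyan, Orgad and Gopalakrishnan [1] proposed that a generic dephasing system passes sharply from the second behavior to the first as the noise grows. They derived the isolated modes in strong-noise perturbation theory, and found the transition by finite-size scaling. Other work on random Lindbladians [2–5] treats gaps and spectral boundaries, mostly for non-Hermitian or numerous jump operators. No mid-gap states were seen for the non-Hermitian jump operators of [4].

Proving the transition requires showing that mid-gap states are absent on a whole interval of noise strengths. There are two obstacles.

First, all nonzero decay rates coincide at first order in $\gamma$. An isolated eigenvalue could lie closer to the continuum than any power of $\gamma$, so no finite order of perturbation theory excludes it.

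Second, the Liouvillian is non-normal. Norm convergence theorems [6,7] can show that a region contains no eigenvalues, but not that eigenvalues reach its boundary. The recent limit laws for non-Hermitian polynomials [8] do not cover two large tensor factors.

Here we overcome both obstacles.

*Master equation*.—As in [1], let

$$\mathcal L_N\rho=-i[H,\rho]-\frac\gamma2[L,[L,\rho]],\tag{1}$$

where $H,L$ are independent GOE matrices with $\langle H_{ij}H_{kl}\rangle=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/2N$. List the eigenvalues $0=\lambda_0,\lambda_1,\lambda_2,\dots$ by decreasing real part, with multiplicity. We always take $N\to\infty$ at fixed $\gamma>0$.

*General properties*.—Let $\mathcal F$ be the Hilbert space with an orthonormal basis of words in the letters $1,2$, and let $\Omega$ be the empty word. Let $l_i$ prepend the letter $i$, and let $r_i$ append it.

In (1), replace left multiplication by $H,L$ with $(l_i+l_i^*)/\sqrt2$, $i=1,2$, and right multiplication with $(r_i+r_i^*)/\sqrt2$. This gives a bounded operator $\mathcal L$ on $\mathcal F$, with steady state $\Omega$. Letting the left and right operators act on separate factors of $\mathcal F\otimes\mathcal F$ gives a second operator $\mathcal L_\otimes$. The *continuum edge* is

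$$\Delta_{\rm e}(\gamma)=-\max\operatorname{Re}\operatorname{spec}\mathcal L_\otimes .$$

A *mid-gap state* is an eigenvalue of $\mathcal L$ on $\Omega^\perp$ with real part greater than $-\Delta_{\rm e}$.

**Proposition 1.** *The essential spectrum of $\mathcal L$ is the spectrum of $\mathcal L_\otimes$. Suppose that $x>-\Delta_{\rm e}$ and that the line $\operatorname{Re}z=x$ misses $\operatorname{spec}\mathcal L$. Then, almost surely, the eigenvalues of $\mathcal L_N$ to the right of this line converge, with multiplicity, to those of $\mathcal L$.*

The first assertion is the Akemann–Ostrand property [9]. The second rests on a Gaussian analogue of a conjecture in [10]. We include a proof, using the Fock-space representation and approximate Cuntz relations that appear in [11].

*Weak dissipation*.—Let $w_*\approx1.75$ be the solution in $(1,\infty)$ of

$$\frac2\pi\int_0^\pi\frac{\sin^3\vartheta}{w_*-\sin\vartheta}\,d\vartheta=1,\qquad\text{and put}\quad c_*=w_*+\frac8{3\pi}.\tag{2}$$

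Our main result is the following.

**Theorem 2.** *There is $\gamma_0>0$ such that the following hold for each $0<\gamma<\gamma_0$.*

*(a) There is no mid-gap state.*

*(b) For every fixed $k\ge1$, $-\operatorname{Re}\lambda_k\to\Delta_{\rm e}(\gamma)$ in probability.*

*(c) If $A,B$ are fixed polynomials in $H,L$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$, then for all $t\ge0$*

$$\Big|\lim_{N\to\infty}\big[\operatorname{tr}(Ae^{t\mathcal L_N}B)-\operatorname{tr}A\,\operatorname{tr}B\big]\Big|\le C_{A,B,\gamma}\,e^{-(\Delta_{\rm e}+\gamma^2/10)t}.$$

*Moreover, as $\gamma\to0$,*

$$\Delta_{\rm e}(\gamma)=\frac\gamma2-\frac{c_*}{2\sqrt2}\gamma^2+o(\gamma^2).\tag{3}$$

The mechanism is as follows. A word can be read as a list of wave packets, and the dissipator emits new packets at both ends. The norm of an operator counts all emitted packets. A correlation function sees only those that are reabsorbed, so it decays faster by an amount of order $\gamma^2$. A mid-gap state would be a pole of some correlation function, and this margin excludes it.

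To make this exact we use a norm that discounts outgoing packets and penalizes incoming ones. The idea comes from escape functions in resonance theory [12], and the estimates use Kato's smoothing method [13]. A simpler counterpart of (3), for a dissipator modeled by a Ginibre matrix, is derived in [5].

*Strong dissipation*.—The other phase is the one predicted in [1].

**Theorem 3.** *Fix $n\ge1$. For sufficiently large $\gamma$, the eigenvalues $\lambda_1,\dots,\lambda_n$ converge almost surely to distinct simple mid-gap states. The $k$th limit is $-(2k+o(1))/\gamma$ as $\gamma\to\infty$.*

**Corollary 4.** *The infimum $\gamma_c$ of the strengths at which a mid-gap state exists satisfies $0<\gamma_c<\infty$. The splitting $\operatorname{Re}(\lambda_1-\lambda_2)$ tends in probability to zero for all small $\gamma$, and to a positive limit for all large $\gamma$.*

*Finite-size spectrum*.—Part (b) of Theorem 2 uses the Zeno effect as a tool. Suppose that only a bounded number of eigenvalues lie near the edge. Subharmonicity preserves this property as we send two eigenvalues of $L$ to infinity. The two frozen levels then act as a probe of the rest of the system, and force its resolvent to be polynomially bounded in $N$ across the edge. This is incompatible with the approximate eigenvectors that exist there.

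*Discussion*.—The two regimes differ in what an observable measures. At strong noise the gap is a pole of correlation functions. At weak noise it is invisible to every fixed polynomial observable in the thermodynamic limit.

Our estimates do not reach the numerical value $\gamma_c\approx6$ of [1], and they do not exclude further transitions at intermediate $\gamma$. The conjectured jump of the density of states at the edge is also not addressed.

---

# Supplemental Material

## I. The large-$N$ limit

### A. Statement of the problem

Put $h=\sqrt2H$, $s=\sqrt2L$ and $g=\gamma/\sqrt2$. Throughout the supplement we multiply all generators and rates by $\sqrt2$, so that

$$\mathcal L=-i(h_l-h_r)-\frac g2D^2,\qquad D=s_l-s_r .$$

Subscripts denote left and right multiplication. Let $P$ be the projection onto $\Omega$. Its finite-$N$ version is $P_N\rho=(\operatorname{tr}\rho)1$, and on $\mathcal F\otimes\mathcal F$ we set $P=0$.

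Write $\nu(x)=\sqrt{(4-x^2)_+}/2\pi$ and

$$\phi(t)=\int e^{-itx}\nu(x)\,dx,\qquad G(\zeta)=\int_0^\infty e^{-\zeta t}\phi(t)\,dt .$$

Then $\phi$ is real and integrable, and $\int_0^\infty\phi^2=8/3\pi<0.85$. For $\operatorname{Re}\zeta>0$ we have $G(\zeta)(\zeta+G(\zeta))=1$, $|G|<1$ and $\operatorname{Re}G>0$. Also $\operatorname{Re}G(0^++i\omega)=\pi\nu(\omega)\le1$.

### B. Properties and representation of $\mathcal L$

**Lemma S1.** *Let $Q$ be a polynomial in $h_l,h_r,s_l,s_r,P$. Then $\|Q_N\|\to\|Q\|$ almost surely, and the essential norm of $Q$ is $\|Q_\otimes\|$.*

*Proof.* Write the two GOE matrices as $\sum_\alpha S_\alpha x_{i\alpha}$, where $S_{ab}=(E_{ab}+E_{ba})/\sqrt{2N}$ and the $x_{i\alpha}$ are independent standard Gaussians. On Gaussian $L^2$, $x=a+a^\dagger$, and particle number is Hermite degree.

On matrix-valued functions let $A_i=\sum_\alpha(S_\alpha)_l\,a^\dagger_{i\alpha}$ and $B_i=\sum_\alpha(S_\alpha)_r\,a^\dagger_{i\alpha}$. Left and right multiplication are $A_i+A_i^*$ and $B_i+B_i^*$. On states with at most $n$ particles, the following relations hold up to $O(n/N)$:

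$$\begin{gathered}A_i^*A_j=B_i^*B_j=\delta_{ij},\qquad[A_i,B_j]=0,\qquad[A_i^*,B_j]=\delta_{ij}P,\\ A_iP=B_iP,\qquad A_i^*P=B_i^*P=0.\end{gathered}\tag{S1}$$

Indeed, $A_i^*A_j-\delta_{ij}(1+1/N)=\sum S_\alpha S_\beta\,a^\dagger_{j\beta}a_{i\alpha}$. On each particle this is $1/2N$ times a sum of four permutations of three tensor indices. The third relation follows from $\sum S_\alpha\rho S_\alpha=P_N\rho+\rho^T/N$. The last holds because the Gram matrix $\operatorname{tr}S_\alpha S_\beta$ has norm $2/N^2$. The other two are exact.

Consider an exact representation of (S1). The spaces $A_w\operatorname{ran}P$, indexed by words $w$, are orthogonal. Their sum is reducing and carries a multiple of the representation on $\mathcal F$. On its complement $P=0$, so we have two commuting representations of the Cuntz–Toeplitz algebra. That algebra is nuclear and acts faithfully on $\mathcal F$ [14]. Hence $Q$ has norm at most $\|Q_\otimes\|$ there. In particular, $\|Q\|_{\rm ess}\le\|Q_\otimes\|$.

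Conversely, on words of bounded length the map $w\otimes w'\mapsto w1^n2^nw'$ is isometric and intertwines $Q_\otimes$ with $Q$ for large $n$. It tends weakly to zero. Thus $\|Q\|_{\rm ess}=\|Q_\otimes\|$, and every exact representation gives $Q$ norm at most $\|Q\|$.

Passing to an ultraproduct shows that $Q_N$ has norm at most $\|Q\|+o(1)$ on states with $O(\log^2N)$ particles. For $p=\lceil\log^2N\rceil$ this gives

$$\mathbb E\operatorname{Tr}(Q_N^*Q_N)^p\le N^2(\|Q\|+o(1))^{2p}.$$

Markov's inequality and Borel–Cantelli give the upper bound. For the lower bound, apply $Q_N$ to a polynomial in $h,s$ and use almost sure asymptotic freeness. ∎

Lemma S1 embeds the limiting $C^*$-algebra in the algebra of bounded matrix sequences modulo null sequences. Resolvents and Riesz projections are therefore approximated in norm. Finite-rank operators are limits of sums of terms $QPQ'$, and $P_N$ has rank one, so finite ranks of projections are preserved. By the analytic Fredholm theorem, the spectrum to the right of $-\Delta_{\rm e}$ consists of isolated eigenvalues of finite multiplicity. This proves Proposition 1.

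**Lemma S2.** *If $z$ is an approximate eigenvalue of $\mathcal L_\otimes$, the least singular value of $z-\mathcal L_N$ is almost surely $O(N^{-1/5})$.*

*Proof.* Let $d=\lfloor N^{1/5}\rfloor$. Localize an approximate eigenvector with a quadratic partition of unity, of scale $d$, in the two word lengths. Since $\mathcal L_\otimes$ changes lengths by at most two, one piece $\psi\neq0$ satisfies $\|(z-\mathcal L_\otimes)\psi\|\le C\|\psi\|/d$.

If one of its lengths lies in $[m,m+d]$ with $m>2$, the innermost $m-2$ letters are untouched by $\mathcal L_\otimes$. Decompose according to these letters, keep the best component, and delete them. We may thus assume that both lengths are at most $d+2$.

Let $v$ be a constant traceless matrix of norm one. Define $J$ by $J(\Omega\otimes\Omega)=v$, $Jl_i=A_iJ$ and $Jr_i=B_iJ$. Let $J_{mm'}$ be its block with lengths $m,m'\le d+4$. By (S1), $\|J_{mm'}\|\le2$, and $A_i^*J_{mm'}=J_{m-1,m'}l_i^*+O(d/N)$ for $m\ge1$. Commuting $A_i^*$ through the $B$'s gives $A_i^*J_{0m'}=O(d^2/N)$. The same holds with the sides exchanged. Summing over the $O(d^2)$ blocks shows that $J$ is an isometric intertwiner up to $O(d^4/N)=O(1/d)$.

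Hence $F=J\psi$ is a polynomial of degree at most $3d$ with

$$\mathbb E\|(z-\mathcal L_N)F\|^2\le Cd^{-2}\,\mathbb E\|F\|^2 .$$

Hypercontractivity gives $\mathbb E\|F\|^4\le9^{3d}(\mathbb E\|F\|^2)^2$. So with probability at least $e^{-Cd}$ the least singular value is at most $C/d$ and $\|h\|,\|s\|\le3$. By Gaussian concentration, with probability at least $1-e^{-d}$ the sample is within distance $C\sqrt{d/N}$ of this event. ∎

## II. The small $\gamma$ limit

### A. Weighted norms

Cutting words at each letter $2$ identifies $\mathcal F$ with $\bigoplus_{n\ge1}L^2(\nu)^{\otimes n}$. Then $h_l$ and $h_r$ multiply by the first and last variables. Also $s_l=\ell+\ell^*$ and $s_r=r+r^*$, where $\ell$ and $r$ prepend and append the constant function.

Embed $L^2(\nu)$ in $L^2(\mathbb R)$ by the Fourier transform of $f\sqrt\nu$. The constant function becomes a real even function $\chi(\tau)=O(|\tau|^{-5/4})$. Convolution with $\chi$ has norm $\sqrt2$.

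We work on $\bigoplus_{n\ge1}L^2(\mathbb R^n)$, in which $\mathcal F$ is reducing. From now on in this section, a word is a list $w=(\tau_1,\dots,\tau_n)$ of real numbers. The flow $U_l(t)=e^{-ith_l}$ moves the first entry up by $t$, and $U_r(t)=e^{ith_r}$ moves the last entry down by $t$. The flow $U_l$ commutes with $r,r^*$, the flow $U_r$ commutes with $\ell,\ell^*$, and

$$[\ell,r]=0,\qquad[\ell^*,r]=[r^*,\ell]=P,\qquad\ell^*U_l(t)\ell=r^*U_r(t)r=\phi(t).\tag{S2}$$

Put $u_l=s_l^2-1=\ell s_l+\ell^{*2}$, and define $u_r$ likewise. Then

$$T:=\mathcal L+g=K+gs_ls_r,\qquad K=K_l+K_r,$$

$$K_l=-ih_l-\tfrac g2u_l,\qquad K_r=ih_r-\tfrac g2u_r,$$

$$s_ls_r=\ell r+\ell^*r^*+\ell r^*+r\ell^*+P.$$

Fix $\theta\in(0,1)$ and $t_0>0$. Let $\sigma(\tau)=\max(-1,\min(1,\tau/t_0))$, and let $S_j=\sum_{i\le j}\sigma(\tau_i)$ for $0\le j\le n$. We use the norm $\|\psi\|=\|\theta^\Phi\psi\|_2$ in three settings.

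- **(S)** One word, with $\Phi=\max_jS_j+\min_jS_j-S_n$.
- **(W)** The product space of $\mathcal L_\otimes$, with $\Phi$ equal to $S_n$ of the left word.
- **(U)** The product space with $\Phi=0$.

A star always denotes the unweighted adjoint. In (W) we also use the map $\iota\xi=\Omega\otimes\xi$.

Each of $\Phi(\tau,w)-\Phi(w)$ and $\Phi(w,-\tau)-\Phi(w)$ is nondecreasing in $\tau$ and lies between $0$ and $\sigma(\tau)$. For example, in (S) the first equals $\min(\sigma(\tau),-\min_jS_j)$ when $\tau\ge0$. In (S), words with one entry have $\Phi=0$. In both (S) and (W),

$$\Phi(\tau,w,-\tau')\ge\Phi(w)+1,\qquad\Phi(-\tau,w,\tau')\le\Phi(w)-1\qquad(\tau,\tau'\ge t_0).\tag{S3}$$

For the first inequality in (S), the maximum rises by one, the minimum does not fall, and the total is unchanged. The second follows by reversing signs.

We will choose $\theta$ small, then $t_0$ large, then $g\le\theta$ small. Constants $C$ in this section are independent of these three parameters.

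Let $\mathbf a$ be the row $(\ell,r)$, or $(\ell,r,\iota)$ in (W). Let $R_0(z)=\int_0^\infty e^{-zt}U_l(t)U_r(t)\,dt$.

**Lemma S3.** *For $t\ge0$, $U_l(t)$ and $U_r(t)$ are contractions. The operators $\ell,r,\ell^*,r^*$ have norm at most $1.01$, and*

$$\Big\|\int_0^\infty U_l(t)\ell f_t\,dt\Big\|^2\le2.02\int\|f_t\|^2dt,\qquad\int_0^\infty\|\ell^*U_l(t)\psi\|^2dt\le2.02\|\psi\|^2.\tag{S4}$$

*The same holds for $U_r,r$, and with $P$ or $\iota$ in place of the corresponding creation operator. For $\operatorname{Re}z>0$,*

$$\|R_0\mathbf a\|+\|\mathbf a^*R_0\|\le C(\operatorname{Re}z)^{-1/2},\qquad\|\mathbf a^*R_0\mathbf a\|\le C.\tag{S5}$$

*In (S) and (W), for $\operatorname{Re}z\ge g^2$,*

$$\|R_0\ell r\|+\|\ell^*r^*R_0\|\le C\theta/g.\tag{S6}$$

*In (W), $\int_{2t_0}^\infty\|\iota^*U_l(t)\psi\|^2dt\le C\theta^2\|\psi\|^2$.*

*Proof.* Contractivity follows from the monotonicity of $\Phi$. The four operator norms are at most $\|\theta^{-|\sigma|}\chi\|_2$, which tends to $1$ as $t_0\to\infty$.

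Without weights, the first map in (S4) is convolution with $\chi$. The weight can increase its output only at positions $\tau<0$, where $|\tau-t|\ge|\tau|$. The excess is therefore dominated by convolution with $(\theta^{-|\sigma|}-1)|\chi|$, whose $L^1$ norm tends to zero. The other cases are duals or reflections of this one.

The first part of (S5) follows from (S4). For the second, (S2) gives

$$\ell^*R_0\ell=\int_0^\infty e^{-zt}\phi(t)U_r(t)\,dt=:G_r,\qquad\ell^*R_0r=\int_0^\infty e^{-zt}U_r(t)(r\ell^*+P)U_l(t)\,dt.$$

The first is bounded by $\|\phi\|_1$, and the second by using both halves of (S4). The remaining entries have one of these forms or vanish.

The operator $R_0\ell r$ attaches two entries with wave function

$$\int_0^\infty e^{-zt}\chi(\tau-t)\chi(\tau'+t)\,dt .$$

With general factors $\chi',\chi''$, Young's inequality bounds the norm of such an integral by $\|\chi'\|_1\|\chi''\|_2/g$. Times $t\le2t_0$ contribute an amount bounded independently of $g$. For later times, split each $\chi$ at $\pm t_0$. The two central parts gain a factor $\theta$ by (S3). The other terms lose at most $\theta^{-2}$, but contain an arbitrarily small tail of $\chi$. The last two estimates follow from the same splitting. ∎

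**Lemma S4.** *Let $T'=-i(h_l-h_r)+g(\mathbf aB+B'\mathbf a^*)$ with $\|B\|,\|B'\|\le C$, and let $\operatorname{Re}z\ge0$.*

*(i) If $(z-T')\psi=f+\mathbf af'$, then $\|\mathbf a^*\psi\|\le C(g\|\psi\|+\|f\|/g+\|f'\|)$.*

*(ii) If $R=(z-T')^{-1}$ has norm at most $C/g^2$, then $\|R\mathbf a\|+\|\mathbf a^*R\|\le C/g$ and $\|\mathbf a^*R\mathbf a\|\le C$.*

*The same holds with $h_r$ omitted and $\mathbf a=\ell$.*

*Proof.* Use the resolvent identity with $R_0(z+Ag^2)$ as the reference operator, and multiply by $\mathbf a^*$. By (S5), the term containing $\mathbf a^*\psi$ has coefficient $CA^{-1/2}$, and is absorbed for large $A$. This proves (i) and the bound on $\mathbf a^*R$. The identity in the opposite order bounds $R\mathbf a$. Then (i) bounds $\mathbf a^*R\mathbf a$. ∎

### B. Evolution between jumps

**Lemma S5.** *For $\operatorname{Re}z\ge1.3g^2$, the resolvent $R_K(z)=(z-K)^{-1}$ has norm at most $C/g^2$. Hence Lemma S4(ii) applies to it.*

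*Proof.* Let $\operatorname{Re}\zeta\ge0.6g^2$. By the fixed point theorem there is $\zeta'$ with $|\zeta-\zeta'|\le g^2/4$ and

$$\zeta=\zeta'+\tfrac{g^2}4\alpha G(\zeta'),\qquad\alpha=\big(1+\tfrac g2G(\zeta')\big)^{-1}.$$

Put $\mathcal G_0(\zeta)=(\zeta+ih_l)^{-1}$ and $E=\zeta'+ih_l+\frac g2\ell\ell^*$. By (S2),

$$E^{-1}=\mathcal G_0-\tfrac g2\alpha\,\mathcal G_0\ell\ell^*\mathcal G_0,\qquad E^{-1}\ell=\alpha\,\mathcal G_0\ell,\qquad\ell^*E^{-1}\ell=\alpha G,$$

all evaluated at $\zeta'$. Multiplying out gives

$$\zeta-K_l=\big(1+\tfrac g2\ell^{*2}E^{-1}\big)\,E\,\big(1+\tfrac g2E^{-1}\ell^2\big).\tag{S7}$$

By (S4), each outer factor differs from $1$ by an operator of squared norm at most $1.01^3/(4\times0.35)<3/4$. So $\mathcal G(\zeta)=(\zeta-K_l)^{-1}$ has norm at most $C/g^2$, and Lemma S4(ii) applies to it.

Insert these bounds in $\mathcal G=\mathcal G_0-\frac g2\mathcal G(\ell s_l+\ell^{*2})\mathcal G_0$, and use Plancherel's theorem on vertical lines together with (S4). For $\psi_t=e^{-0.6g^2t}e^{tK_l}\psi$ this gives

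$$\int_0^\infty\big(g^2\|\psi_t\|^2+\|\ell^*\psi_t\|^2\big)dt\le C\|\psi\|^2.$$

In Duhamel's formula, bound the $\ell s_l$ term by (S4) and the $\ell^{*2}$ term by Cauchy–Schwarz. We obtain $\|e^{tK_l}\|\le Ce^{0.6g^2t}$. The same holds for $K_r$. The two semigroups commute, so $\|e^{tK}\|\le Ce^{1.2g^2t}$. ∎

In setting (U), identify $\mathcal F\otimes\mathcal F$ with the Hilbert–Schmidt operators on $\mathcal F$, so that $r\psi=\psi\ell^*$. Let $\Pi=(1-\ell\ell^*)(1-rr^*)$. The maps $e^{tT}$, $e^{tK}$, $\ell r$, $\ell^*r^*$ and $\Pi$ preserve positive operators.

**Lemma S6.** *Let $z=wg^2$.*

*(i) In (S), $\|R_K\Omega\|\le C|\langle\Omega,R_K\Omega\rangle|$ whenever $\operatorname{Re}w\ge1.3$.*

*(ii) In (U), for real $w\ge1.3$ there are numbers $\mu(z),q(z)$ with*

$$\|gR_K\ell r\Pi\psi\|=\mu\|\Pi\psi\|,\qquad\Pi\ell^*r^*R_K\ell r\Pi=q\Pi.$$

*The function $\mu$ is nonincreasing. As $g\to0$, locally uniformly in $w$,*

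$$\mu^2\to\int\frac{\pi\nu^2}{w-\pi\nu}\,dx,\qquad q\to\frac8{3\pi}.$$

*Proof.* For $\xi\in\ker\ell^*$, equation (S7) gives

$$\mathcal G\Omega=\sum_{n\ge0}\big(-\tfrac g2\alpha\mathcal G_0\ell^2\big)^n\mathcal G_0\Omega,\qquad\mathcal G\ell\xi=\alpha\sum_{n\ge0}\big(-\tfrac g2\alpha\mathcal G_0\ell^2\big)^n\mathcal G_0\ell\xi,$$

with $\mathcal G_0=\mathcal G_0(\zeta')$. In either sum, terms with different $n$ are orthogonal in the unweighted inner product, even for different $\zeta$. Therefore

$$\beta_{12}:=\langle\mathcal G(\zeta_2)\Omega,\mathcal G(\zeta_1)\Omega\rangle=\frac{k_{12}}{1-\frac{g^2}4\alpha_1\bar\alpha_2k_{12}},\qquad k_{12}=\frac{G(\zeta_1')+\overline{G(\zeta_2')}}{\zeta_1'+\bar\zeta_2'}.$$

Compressed to $\ker\ell^*$, the operator $\ell^*\mathcal G(\zeta_2)^*\mathcal G(\zeta_1)\ell$ equals $\alpha_1\bar\alpha_2\beta_{12}$, and $\ell^*\mathcal G\ell$ equals $\alpha G(\zeta')$.

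Take $w$ real and $\zeta_j=z/2+i\omega_j$. Plancherel's theorem gives

$$m(z):=\langle\Omega,R_K\Omega\rangle=\int\beta_{11}\frac{d\omega_1}{2\pi},\qquad q=\int|\alpha G(\zeta')|^2\frac{d\omega}{2\pi},$$

$$\mu^2=g^2\iint|\alpha_1\alpha_2\beta_{12}|^2\frac{d\omega_1d\omega_2}{4\pi^2}.$$

If $\omega_1=\omega_2+g^2x$, then

$$g^2\beta_{12}\to\frac{2\pi\nu(\omega_2)}{w-\pi\nu(\omega_2)+ix}.$$

Dominated convergence applies, because

- $|\beta_{12}|\le C|k_{12}|$,
- $|\zeta_1'+\bar\zeta_2'|\ge(g^2+|\omega_1-\omega_2|)/C$,
- $|G|^2+\operatorname{Re}G\le C/(1+\omega^2)$.

This proves the limits in (ii). Monotonicity of $\mu$ follows from positivity of $e^{tK}$.

We also obtain $g^2m(wg^2)\to\int\nu/(w-\pi\nu)\,dx$. By Vitali's theorem this holds locally uniformly for complex $w$, and the limit has positive real part. Since $K\Omega=-g\ell^2\Omega$,

$$zR_K\Omega=\Omega-gR_K\ell^2\Omega,\qquad zm(z)=1+\frac{g^2}z\langle\Omega,\ell^{*2}R_K\ell^2\Omega\rangle.$$

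The first identity gives $\|R_K\Omega\|\le C/|z|$. The second gives $|zm|\ge1/2$ for large $|w|$, and the limit gives $|zm|\ge1/C$ for bounded $w$. This proves (i). ∎

### C. The effect of the jumps

**Proposition S7.** *In (S), restricted to $\ker P$, and in (W),*

$$\|(z-T)^{-1}\|\le C/g^2\qquad\text{for }\operatorname{Re}z\ge2.2g^2.$$

*Proof.* The space $\ker P$ is invariant, and the resolvent exists for large $\operatorname{Re}z$. So it is enough to prove an a priori estimate.

Suppose $(z-T)\psi=f$ and $P\psi=0$. Put $M=g\|\psi\|+\|f\|/g$. Lemma S4(i) gives $\|\mathbf a^*\psi\|\le CM$. Thus

$$(z-K)\psi=f+g\ell r\psi+g\ell^*r^*\psi+\mathbf a\,O(gM),\tag{S8}$$

$$\psi=R_0\big[g(\ell r-\tfrac12\ell^2-\tfrac12r^2)\psi+O(gM)\big].$$

Apply $g\ell^*r^*$ to the second equation. By (S2),

$$\ell^*r^*R_0\ell r=\int_0^\infty e^{-zt}\phi^2dt=:q_0,\qquad\ell^*r^*R_0\ell^2=(\ell r^*+P)G_r,$$

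and similarly for $r^2$. With (S6) we obtain, for some scalar $b$,

$$g\ell^*r^*\psi=g^2q_0\psi+b\Omega+\mathbf a\,O(gM)+O(\theta gM).\tag{S9}$$

In (W) the term $b\Omega$ is absent.

Next put $\varphi=gR_0\ell r\psi$. Then $P\varphi=0$, and $\|\varphi\|\le C\theta\|\psi\|$ by (S6). Also

$$\ell^{*2}\varphi=gG_r(r\ell^*+P)\psi=O(gM),$$

and likewise $r^{*2}\varphi=O(gM)$. Hence

$$(z-K)\varphi=g\ell r\psi+\mathbf a\,O(\theta M)+O(g^2M).$$

Subtract this from (S8) and use (S9). With $z'=z-g^2q_0$,

$$(z'-K)(\psi-\varphi)=f+O(\theta gM)+\mathbf a\,O(\theta M)+b\Omega.$$

Since $\operatorname{Re}z'\ge1.3g^2$, Lemma S5 gives

$$\psi-\varphi=\xi+bR_K(z')\Omega,\qquad\|\xi\|\le C(\|f\|/g^2+\theta\|\psi\|).$$

In (S), the constraint $P(\psi-\varphi)=0$ gives $|b\,m(z')|\le\|\xi\|$. By Lemma S6(i), the last term then has norm at most $C\|\xi\|$. Therefore $\|\psi\|\le C\|f\|/g^2+C\theta\|\psi\|$, and we choose $\theta$ small. ∎

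Section III needs the following consequence.

**Lemma S8.** *In (W), let $R=(z-T)^{-1}$ with $\operatorname{Re}z\ge2.2g^2$. Then*

$$\|\iota^*s_l^jRs_l^k\iota\|\le C\quad(j,k\in\{0,1\}),\qquad\|\iota^*R\iota-G(z-ih_r)\|\le C\theta.$$

*Proof.* The first bound is Lemma S4(ii), since $s_l\iota=\ell\iota$.

Let $R_1=(z+ih_l-K_r)^{-1}$. The last assertion of Lemma S3 and the bound on $e^{tK_r}$ give $\|\iota^*R_1\|\le C\theta/g$. We have $R=R_1+gR_1(\ell B+B'\ell^*)R$ with $B,B'$ bounded, and $\iota^*R_1\ell=0$. So $\iota^*(R-R_1)\iota=O(\theta)$. Finally, dominated convergence gives

$$\iota^*R_1\iota=\int_0^\infty e^{-zt}\phi(t)e^{tK_r}dt=G(z-ih_r)+o(1)$$

as $g\to0$, uniformly in $z$. ∎

### D. The edge of the continuum

Equation (2) says that the limit of $\mu^2$ equals one at $w=w_*$. Jensen's inequality gives $w_*\ge16/3\pi$, so $c_*\ge8/\pi>2.54$.

Let $\omega_{\rm e}=g-\Delta_{\rm e}$ be the spectral bound of $T$ in setting (U). Since $e^{tT}$ preserves positivity, $\omega_{\rm e}$ belongs to the spectrum.

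**Proposition S9.** $\omega_{\rm e}=(c_*+o(1))g^2$.

*Proof.* The operator $1-\Pi$ has the form $\mathbf aB\mathbf a^*$ with $B$ bounded. Hence, with another bounded $B$,

$$T=K+g\ell r\Pi+g\Pi\ell^*r^*+g\,\mathbf aB\mathbf a^*.\tag{S10}$$

*Upper bound.* Fix $w>w_*$. For real $z'\ge wg^2$ put $z=z'+g^2q(z')$ and

$$F=\big(1-g\Pi\ell^*r^*R_K(z')\big)(z'-K)\big(1-gR_K(z')\ell r\Pi\big).$$

By Lemma S6(ii) and (S10), $z-T=F+g\,\mathbf aB'\mathbf a^*$ with $B'$ bounded.

The outer factors of $F$ are adjoint to each other up to the symmetry $h\to-h$. Each differs from $1$ by an operator of norm $\mu(z')$, which is bounded away from $1$. Thus $\|F^{-1}\|\le C_w/g^2$, and $\|\mathbf a^*F^{-1}\mathbf a\|\le C_w$ by Lemma S4(ii). It follows that $z-T$ is invertible for small $g$. These $z$ cover a half-line starting at $(w+8/3\pi+o(1))g^2$.

*Lower bound.* Fix $c\in(2.3,c_*)$, and suppose that $z=cg^2>\omega_{\rm e}$ for arbitrarily small $g$. Let $e=|\Omega\rangle\langle\Omega|$ and

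$$\psi=g(z-T)^{-1}\ell re\ge0,\qquad\psi_1=\Pi\psi+e,\qquad n=\max(1,\|\psi\|).$$

Lemma S4(i) gives $\mathbf a^*\psi=O(gn)$, and so $\Pi\psi=\psi+O(gn)$. By (S10),

$$(z-K)\psi=g\ell r\psi_1+g\Pi\ell^*r^*\psi+\mathbf a\,O(g^2n).\tag{S11}$$

In the operator inequalities below, error terms are self-adjoint and are measured in Hilbert–Schmidt norm. Apply the positive map $\Pi\ell^*r^*R_K(z)$ to (S11), and drop the second term on the right:

$$\Pi\ell^*r^*\psi\ge gq(z)\psi_1+O(g^2n)\ge gq(z)\psi+O(g^2n).$$

Substitute this in (S11), and apply $R_K(z')$ with $z'=z-g^2q(z)$:

$$\psi\ge gR_K(z')\ell r\psi_1+O(gn).$$

The Hilbert–Schmidt norm is monotone on positive operators. Hence $\|\psi\|\ge(\mu(z')-Cg)n$. But $\mu(z')$ has a limit greater than one, a contradiction. ∎

Restoring units gives (3).

*Proof of Theorem 2(a),(c).* On words with a bounded number of entries, the weighted and unweighted norms are equivalent. The Dyson series shows that matrix elements of $e^{tT}$ between such vectors agree in the two spaces.

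By Proposition S7, the matrix elements of $(z-\mathcal L)^{-1}$ between such vectors in $\Omega^\perp$ therefore extend holomorphically to

$$\mathbb H=\{\operatorname{Re}z>-g+2.2g^2\}.$$

By Proposition S9, $\mathbb H$ contains $\{\operatorname{Re}z\ge-\Delta_{\rm e}\}$. The Riesz projection of a mid-gap state would thus have vanishing matrix elements on a dense set. This proves (a).

The Gearhart–Prüss theorem [15] says that a uniform resolvent bound on a half-plane bounds the growth rate of a semigroup on a Hilbert space. So the correlation functions are $O(e^{-(g-2.2g^2)t})$. Part (c) follows because $(8/\pi-2.2)/(2\sqrt2)>1/10$. ∎

## III. Eigenvalues at the edge for finite $N$

Fix a small $g$, and put $z_0=-\Delta_{\rm e}$ and $\varrho=1+\Delta_{\rm e}$. Proposition 1 and part (a) give one inequality in Theorem 2(b). For the other, it suffices to refute the following.

> **(H)** There are $\delta,\varpi>0$ and $k_0$ such that, for infinitely many $N$, with probability at least $\varpi$ the matrix $\mathcal L_N$ has at most $k_0$ eigenvalues in $|z-1|<\varrho e^\delta$.

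Take the samples for different $N$ to be independent. Any sequence of events with probabilities bounded below then occurs infinitely often. We may therefore combine such events with almost sure statements, and argue along a fixed sequence of samples. Constants may now depend on $g$.

### A. A Zeno probe

Let $p$ project onto the first two basis vectors $e_1,e_2$. Let $v_1,v_2$ be independent real Gaussian vectors in their complement, with covariance $1/N$. Perturb the model by

$$s\to s+yp+N^{-1/2}Y,\qquad h\to h+N^{-1/2}X+yZ,$$

$$Z=\frac1N\sum_{j=1,2}\eta_j(e_jv_j^T+v_je_j^T).$$

Here $X,Y$ are symmetric $2\times2$ corner matrices. The parameter $\mathbf t=(y,X,Y,\eta_1,\eta_2)$ has nine complex coordinates.

For $\mathbf t$ in a sufficiently small fixed real cube $I^9$ about zero, the law of the spectrum changes by at most $\varpi/2$ in total variation. For $X,Y,Z$ this follows from the Gaussian shift formula. For $y$ we use the second-moment argument of [16]. Rotation invariance lets us take $p$ uniformly random. The likelihood ratio then has second moment

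$$\mathbb E\,e^{Ny^2\operatorname{Tr}(pp')/2}=1+O(y^2),$$

where $p'$ is an independent copy. The estimate is uniform because $N\operatorname{Tr}pp'$ has uniformly exponential tails.

Consequently, with probability at least $\varpi/4$,

$$\text{the bound in (H) holds on a fraction at least }\varpi/4\text{ of }I^9.\tag{S12}$$

Put $\mathsf p=p_l-p_r$, so that $\mathsf p^2$ projects onto block off-diagonal matrices. The $y$-dependent part of the generator is

$$-\tfrac g2y^2\mathsf p^2-y\mathsf M,\qquad\mathsf M=\tfrac g2(\mathsf pD+D\mathsf p)+i[Z,\cdot].$$

The operator $\mathsf M$ maps block-diagonal matrices to off-diagonal ones. Multiplying $z-\mathcal L_N(\mathbf t)$ on both sides by $1-\mathsf p^2+y^{-1}\mathsf p^2$ therefore makes it polynomial in $1/y$. At $y=\infty$ its Schur complement on block-diagonal matrices is $z-\mathcal L^\infty$, where

$$\mathcal L^\infty\rho=-i\big[h_d+(2p-1)\{s_o,Z\},\rho\big]-\frac g2[s_d,[s_d,\rho]]-\frac2g[Z,[Z,\rho]].\tag{S13}$$

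The subscripts $d,o$ denote the block-diagonal and off-diagonal parts, with $X,Y$ included.

Let $\mathsf R(\mathbf t)=(1-\mathcal L_N(\mathbf t))^{-1}$. For real $y$, with the other parameters zero, $\|\mathsf R\|\le1$. Together with the Schur complement, this shows that $\mathsf R$ is holomorphic and uniformly bounded on a product domain of the following kind.

- The variable $y$ ranges over a small neighborhood $\mathcal D$ of the arc $[-1,\infty]$ in the Riemann sphere.
- The other parameters range over any fixed discs. They change $\mathsf R$ by $o(1)$ in norm.

At $y=\infty$ we have $\mathsf R=(1-\mathcal L^\infty)^{-1}\oplus0$. Choose the discs so large that, with probability at least $1-\varpi/8$, the values of $X,Y$ that cancel the corners of $h,s$ lie well inside them.

### B. Transporting the eigenvalue count

We first show that the probe does not move the continuum into the disc $|z-1|<\varrho$. Work modulo the closed ideal generated by matrix sequences of bounded rank. Fix a finite $y\in\overline{\mathcal D}$, set the other parameters to zero, and let $|z-1|<\varrho$.

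By Lemma S1 and part (a), $R=(z-\mathcal L_N+P_N)^{-1}$ is a norm limit of polynomials. Modulo the ideal,

$$z-\mathcal L_N(y)=R^{-1}(1+RW_l)(1+RW_r),$$

$$W_l=\tfrac g2\big[(y+D)p_l(y+D)-Dp_lD\big],$$

with $W_r$ defined in the same way using $p_r$ and $-y$. Here we used that $p_lQp_r$ has bounded rank for every polynomial $Q$.

The expression for $W_l$ factors through two copies of $\operatorname{ran}p_l$. Since $1+AB$ and $1+BA$ are invertible together, invertibility of $1+RW_l$ reduces to that of a $2\times2$ block matrix. Its entries are built from $p_lD^jRD^kp_l$ with $j,k\in\{0,1\}$.

For each polynomial $A$ in $h,s$, rotation invariance gives $A_{ij}-\delta_{ij}\operatorname{tr}A\to0$ almost surely for $i,j\le2$. The entries are therefore asymptotic to the partial matrix elements in Lemma S8, evaluated at $z+g$. Their weighted and unweighted values agree by analytic continuation. With $\kappa=gy^2/2$, the block matrix is

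$$\begin{pmatrix}1+\kappa\,G(z+g-ih_r)+O(\theta|\kappa|+\epsilon)&O(\epsilon)\\O(\epsilon)&1+O(g)\end{pmatrix},\qquad\epsilon=g+\sqrt{g|\kappa|},$$

with absolute constants.

Here $\operatorname{Re}G>0$, and $|G|$ is bounded below by an absolute constant. So $|1+\kappa G|\ge(1+|\kappa|)/C$ for $y$ near $[-1,\infty]$. Scale the first row and column by $(1+|\kappa|)^{-1/2}$. The errors become $O(\theta+\sqrt g)$, and the matrix is invertible. The factor with $W_r$ is treated in the same way.

Thus $\mathsf R$ has spectral radius at most $1/\varrho$ modulo the ideal. Define

$$V_k(\mathbf t)=\frac1k\sum\log\frac\varrho{|1-\lambda(\mathbf t)|},$$

summing over the $k$ eigenvalues nearest to $1$. Then $kV_k$ is the logarithm of the spectral radius of $\bigwedge^k(\varrho\mathsf R)$. The logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic [17].

Given $\varepsilon>0$ and $y\in\partial\mathcal D$, some power $(\varrho\mathsf R)^n$ is within $e^{n\varepsilon}$ of a sequence of bounded rank. Weyl's inequality between eigenvalues and singular values gives $V_k\le\varepsilon+C_\varepsilon/k$. By compactness of $\partial\mathcal D$ and the maximum principle, this holds on the whole parameter domain. On the set in (S12), $V_k\le-\delta+C/k$.

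A nonpositive subharmonic function $V$ on a planar domain containing $I$ satisfies $V(t)\le c\int_IV$ on each compact set, with $c>0$ depending only on the geometry. This follows from the Riesz representation and Harnack's inequality. Apply it in each variable to $V_k-\varepsilon-C_\varepsilon/k$, with $\varepsilon$ small and then $k$ large.

We obtain $V_k<-\delta_1$ on a fixed compact set of parameters that includes $y=\infty$. The number $\delta_1>0$ is deterministic. With $\varrho'=\varrho e^{\delta_1}$,

$$\mathcal L^\infty\text{ has fewer than }k\text{ eigenvalues in }|z-1|<\varrho'.\tag{S14}$$

### C. Reading off the resolvent

Choose $Y$ to cancel the corner of $s$. Choose $X$ to make the corner of $h$ equal to $N^{-1/2}\operatorname{diag}(\eta_0,0)$. For $\eta=(\eta_0,\eta_1,\eta_2)$ in the closed unit polydisc, let

$$f(\eta,z)=\det(z-\mathcal L^\infty).$$

Then $f(0,z)=z^4\det(z-\mathcal L')$, where $\mathcal L'$ is the generator of the $(N-2)$-dimensional minors $h',s'$. Lemmas S1 and S2 apply to $\mathcal L'$, since its normalization differs from the standard one by $O(1/N)$.

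Put $R'=(z-\mathcal L')^{-1}$. Let $b(z)$ be the Blaschke product of the zeros of $f(0,\cdot)$ in $|z-1|<\varrho'$. Fix a small closed disc $D_0$ about $z_0$, contained in this disc and in $\mathbb H$, and not containing $0$.

For fixed $\eta$, Jensen's formula gives

$$\Psi(z):=\int_0^1\log\left|\frac{f(e^{2\pi i\vartheta}\eta,z)}{f(0,z)}\right|d\vartheta=\sum_{t:\,f(t\eta,z)=0}\log^+\frac1{|t|}\ge0.$$

We have $\Psi(1)=0$. Jensen's formula in $z$ and (S14) then bound the mean of $\Psi$ on $|z-1|=\varrho'$ by a constant. The function $\Psi+\log|b|$ is subharmonic in the disc and has the same nonnegative boundary values. By the Poisson formula it is bounded above on $D_0$.

So for $z\in D_0$, the polynomial $f(\cdot,z)$ has no zeros in the polydisc of radius $|b(z)|/C$. Its degree is at most $2N^2$. Hence the Taylor coefficients of $\log f$ at $\eta=0$, of orders one to six, are $O(N^2|b|^{-6})$.

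Factor $f$ using (S13). The determinant of the large diagonal block does not depend on $\eta_0$. The logarithm of the determinant of the $4\times4$ block has bounded Taylor coefficients. The two blocks are coupled only by $\rho\mapsto(4/g)Z\rho Z$. In the logarithm of the remaining factor, the coefficient of $\eta_1^2\eta_2^2$ is

$$-\frac{16}{g^2N^4}\left[\frac{\xi_{12}^TR'\xi_{12}}{z+i\eta_0/\sqrt N}+\frac{\xi_{21}^TR'\xi_{21}}{z-i\eta_0/\sqrt N}\right],\qquad\xi_{ij}=v_i\otimes v_j.$$

Its first two derivatives in $\eta_0$ separate the two numerators. Therefore

$$|b(z)|^6\,|\xi_{12}^TR'(z)\xi_{12}|\le N^C\qquad(z\in D_0).\tag{S15}$$

We now pass from this matrix element to the norm. The matrix $R'$ is complex symmetric. So $R'=R_++R_-$, where $R_+$ is a sum of tensor products of symmetric matrices and $R_-$ is a sum of tensor products of antisymmetric ones.

Project $(z-\mathcal L')R'=1$ onto the symmetric–symmetric component. Only the jump term $gs'\otimes s'$ contributes on $R_-$. In Hilbert–Schmidt norm this gives

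$$\big\|([s',\cdot]\otimes[s',\cdot])R_-\big\|\le C(\|R_+\|+N).$$

With probability tending to one, all eigenvalue gaps of $s'$ exceed $N^{-3}$ [18]. Antisymmetric matrices have zero diagonal in its real eigenbasis. Hence $\|R'\|\le N^C(1+\|R_+\|)$.

Let $z_N$ maximize $|b|^6\|R'\|$ on $D_0$. It depends only on the minors. The quartic Gaussian polynomial $\xi_{12}^TR'(z_N)\xi_{12}$ has $L^2$ norm at least $N^{-2}\|R_+(z_N)\|$. The Carbery–Wright inequality [19] gives

$$\mathbb P\big(|Q|\le\varepsilon\|Q\|_2\big)\le C\varepsilon^{1/4}$$

for every quartic Gaussian polynomial $Q\neq0$. Take $\varepsilon=1/N$. After discarding events of probability $o(1)$, (S15) becomes

$$\sup_{D_0}\|b^6R'\|\le N^C.\tag{S16}$$

### D. The contradiction

Let $\mathcal O$ be the unbounded component of the intersection of $\mathbb H$ with the resolvent set of $\mathcal L$. Then $z_0\in\partial\mathcal O$.

No point of $\partial\mathcal O$ near $z_0$ is isolated, since its Riesz projection would vanish as in the proof of part (a). These points therefore lie on the boundary of the essential spectrum, and are approximate eigenvalues of $\mathcal L_\otimes$.

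Points touched by an open disc contained in $\mathcal O$ are dense in $\partial\mathcal O$. Choose a countably infinite set of them in the interior of $D_0$, and let $z$ be one of these.

The functions $\log\|b^6R'\|/\log N$ are subharmonic, and are bounded above on $D_0$ by (S16). On compact subsets of $\mathcal O\cap D_0$ their upper limit is at most zero, by Lemma S1. Shrink the disc touching $z$ slightly. Its harmonic measure seen from $z$ is then arbitrarily close to one. Hence

$$\|b(z)^6R'(z)\|\le N^{o(1)}.$$

But Lemma S2 gives $\|R'(z)\|\ge N^{1/5}/C$. So $b(z)\to0$.

This holds at infinitely many points, although $b$ is a Blaschke product with fewer than $k$ zeros. The contradiction refutes (H) and proves Theorem 2(b). ∎

## IV. The large $\gamma$ limit

Now cut words at the letters $1$. Again $\mathcal F=\bigoplus_{n\ge1}L^2(\nu)^{\otimes n}$, but now $h_l=\ell+\ell^*$, $h_r=r+r^*$, and $D$ multiplies by $x_1-x_n$. The summand $n=1$ consists of the $L$-populations. Let $\mathsf U_k$ be the orthonormal Chebyshev polynomials for $\nu$, and define $\mathsf N\mathsf U_k=k\mathsf U_k$.

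Let $g\to\infty$. Suppose that $z,\psi,f$ stay bounded and that, for a fixed $M$,

$$(z-\mathcal L)\psi=f/g,\qquad\operatorname{Re}z\ge-M/g.\tag{S17}$$

Taking the real part of the inner product with $\psi$ shows that $\varphi=\frac{ig}2D\psi$ is bounded. So $\psi$ concentrates on $|D|\le\varepsilon$, for every $\varepsilon>0$.

Both $\mathbf 1_{|D|\le\varepsilon}\ell$ and $\mathbf 1_{|D|\le\varepsilon}r$ have norm at most $\sqrt\varepsilon$. Hence $\ell^*\psi$ and $r^*\psi$ tend to zero. Use (S17) on $|D|>\varepsilon$ and let $\varepsilon\to0$. This gives

$$(\ell-r)\psi=D\varphi+o(1),\qquad\|\mathbf 1_{|D|\le\varepsilon}(\ell-r)\psi\|\le C\varepsilon+o(1).\tag{S18}$$

Every interval of length $\varepsilon$ in $[-2,2]$ has mass at least $\varepsilon^{3/2}/C$. Write $\psi=\psi_1+\psi'$, where $\psi_1$ is the population part.

The vectors $\ell\psi'$ and $r\psi'$ have asymptotically disjoint supports. Indeed, $r\psi'$ concentrates where the first and penultimate variables agree, while $\ell\psi'$ is constant in the first variable. So (S18) gives $\|\psi'\|\le C\varepsilon^{1/4}+o(1)$.

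Since $(\ell-r)\psi_1=\psi_1(x_2)-\psi_1(x_1)$, it also shows that $\psi_1$ is within $C\varepsilon^{1/4}+o(1)$ of a step function of mesh $\varepsilon$. Thus a subsequence of $\psi$ converges in norm to a population $\psi_\infty$.

Write $\partial v=(v(x_1)-v(x_2))/(x_1-x_2)$. By (S18), the two-variable part of $\varphi$ tends weakly to $-\partial\psi_\infty$. The Chebyshev identity used in [1],

$$2\,\mathrm{p.v.}\!\int\frac{\mathsf U_k(x)-\mathsf U_k(y)}{(x-y)^2}\nu(y)\,dy=k\mathsf U_k(x),$$

gives $\langle\partial\mathsf U_k,\partial\psi_\infty\rangle=k\langle\mathsf U_k,\psi_\infty\rangle$. The truncated integrals converge boundedly because $\nu$ is Hölder continuous. Testing (S17) against $\mathsf U_k$ now yields

$$(gz+2k)\langle\mathsf U_k,\psi\rangle=\langle\mathsf U_k,f\rangle+o(1).\tag{S19}$$

If $\|\psi\|=1$ and $f\to0$, compactness and (S19) force $gz$ to approach $\{0,-2,-4,\dots\}$. Large $|z|$ is excluded by the numerical range. By connectedness, $g(z-\mathcal L)$ therefore has a uniformly bounded inverse on $\operatorname{Re}gz\ge-M$, outside small discs about these points.

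Compactness and (S19) also give, on the boundaries of those discs,

$$(\lambda-g\mathcal L)^{-1}\to(\lambda+2\mathsf N)^{-1}\oplus0$$

in norm. Each disc thus contains exactly one simple eigenvalue, and there is no essential spectrum in the half-plane. Since $M$ is arbitrary, Proposition 1 gives Theorem 3 after restoring units. Corollary 4 follows from Theorems 2 and 3. ∎
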